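# How Antisymmetric Can a Transformer Be? A View From the Embedding Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation symmetry bounds each eigenvalue of a transformer kernel by the inverse dimension of its irreducible representation. This bound treats a Young diagram and its transpose alike, so it cannot tell symmetric functions from antisymmetric ones. We ask how tall a diagram a transformer prior can reach, and find a sharp limit set by the embedding layer. Suppose i.i.d. token and position embeddings are added and passed to an arbitrary network. On sequences of $L$ distinct tokens, its NNGP kernel and NTK put exponentially small weight on diagrams with more than $(\rho+\varepsilon)L$ rows. For Gaussian embeddings, $\rho$ is the tokens' share of the variance. For embeddings with any common law, $\rho=1/2$. For unmasked networks with Gaussian embeddings of equal variance, $\rho=1/4$. All three thresholds, and the exponential rates beyond them, are attained. For token inputs, this proves a conjecture of Lavie, Gur-Ari and Ringel on the sign representation. We also show that kernel regression needs exponentially many samples to learn the parity of a permutation, even without a ridge.

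## 1. Introduction

Transformers are often said to prefer functions that depend little on the order of their inputs. In the infinite-width limit this preference can be measured: the prior is a Gaussian process (Hron et al., 2020), and functions with larger kernel eigenvalues are learned from fewer samples.

Lavie, Gur-Ari and Ringel (2024) studied this spectrum through the irreducible representations (irreps) of the symmetric group $S_L$. An eigenvalue in the irrep with Young diagram $\lambda$ is repeated $\dim\lambda$ times, so for a kernel of unit trace it is at most $1/\dim\lambda$. With a binary vocabulary only diagrams with at most two rows occur, and among these a small dimension does mean a nearly symmetric function.

With a large vocabulary every diagram occurs, and dimension stops measuring symmetry. The fully antisymmetric sign irrep has dimension one, just like the fully symmetric irrep. Lavie et al. (2024, Appendix B) conjectured that the sign irrep is nevertheless exponentially suppressed in every neural network Gaussian process (NNGP) kernel and neural tangent kernel (NTK).

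We ask a broader question: *over all networks that can be placed on a transformer's embedding layer, how much prior weight can sit on diagrams of a given height?* The answer comes from a second symmetry. The network sees only sums of token and position embeddings, and cannot tell which part of a sum came from the token. This limits how reliably its output can change sign when two tokens are exchanged.

Our contributions are the following.

- We bound the weight of tall diagrams for every width, depth, activation function and attention mechanism (Theorem 2). The sign irrep has weight at most $\rho^L$ times a polynomial in $L$.
- We construct networks that attain these bounds up to polynomial factors (Theorem 3). For embeddings with a common law, the largest possible NNGP weight of the sign irrep is exactly $(L+1)/2^L$.
- We show that kernel regression cannot learn the parity of a permutation from subexponentially many samples, whatever the ridge or the scale of the kernel (Theorem 4).

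## 2. Methods

We first describe the class of networks, then state the bounds, and then give the examples that attain them. The longer proofs are in the appendices.

### 2.1 Model

#### 2.1.1 Neural network architecture

An input is a sequence $X=(x_1,\dots,x_L)$ of tokens from a finite vocabulary. The token embeddings $e_v\in\mathbb R^d$ are i.i.d. The position embeddings $p_a\in\mathbb R^d$ are i.i.d. and independent of them. The network computes

$$z_a=e_{x_a}+p_a,\qquad f(X)=F(z_1,\dots,z_L;W).$$

Here $F$ is any measurable function, and the remaining parameters $W$ have any law independent of the embeddings. A dedicated query token may be included in $W$.

We call the network *unmasked* if $F$ is symmetric in $z_1,\dots,z_L$. Transformers with full attention and no further positional mechanism are unmasked when read out at the query token or by pooling. General $F$ also covers causal masks and position-dependent layers.

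#### 2.1.2 Initialization and kernels

We treat three settings, each with its own constant $\rho$.

| Setting | Embeddings | Network | $\rho$ |
|---|---|---|---|
| A | $e_v\sim N(0,\theta I)$, $p_a\sim N(0,(1-\theta)I)$, $0<\theta<1$ | any | $\theta$ |
| B | $e_v$ and $p_a$ share an arbitrary law | any | $1/2$ |
| C | as in A, with $\theta=1/2$ | unmasked | $1/4$ |

An *NNGP kernel* is $k(X,Y)=\mathbb E[f(X)f(Y)]$, or a pointwise limit of such kernels, as at infinite width. An *NTK* is $\mathbb E\langle\nabla f(X),\nabla f(Y)\rangle$, or a pointwise limit of such kernels. The gradient includes the embeddings. Parameters may have different fixed learning rates, provided all token embeddings share one. Outputs and gradients are assumed square integrable.

We put $\gamma=1$ for an NNGP kernel and $\gamma=1/\rho$ for an NTK.

#### 2.1.3 Datasets

The data distribution $\mathcal D$ is any distribution invariant under permutations of positions. By *permutation data* we mean the uniform distribution on the $L!$ orderings of a vocabulary of size $L$. On permutation data, the sign irrep is spanned by the parity function $\operatorname{sgn}(X)$.

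### 2.2 Theory

Let $\hat K$ be the kernel operator on $L^2(\mathcal D)$, assumed nonzero. Let $P_\lambda$ project onto the copies of the irrep $\lambda$, and let $\ell(\lambda)$ be its number of rows. The *weight* of $\lambda$ is

$$w(\lambda)=\operatorname{Tr}(P_\lambda\hat K)\big/\operatorname{Tr}\hat K .$$

This is a probability distribution on diagrams, recording how the prior variance is divided among them. If $k$ is permutation symmetric and has unit trace, every eigenvalue in $\lambda$ is at most $w(\lambda)/\dim\lambda$. The degeneracy bound uses only $w(\lambda)\le1$, and our aim is to control $w$ itself.

#### 2.2.1 The cost of antisymmetry

Setting B gives the intuition. Exchanging two tokens replaces $(e,\;e'+p)$ by $(e',\;e+p)$. There is a third arrangement, $(p,\;e+e')$, which no input produces but which has the same statistics. Three exchangeable random variables cannot have pairwise correlation below $-1/2$. So an exchange cannot reliably flip the sign of the output, and each further antisymmetrized token costs a constant factor.

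To make this precise, define

$$B_j=\prod_{i=1}^j\Big(\rho+\frac{1-\rho}{i}\Big)=\rho^jM_j,\qquad M_j=\binom{j+1/\rho-1}{j}.$$

The sequence $M_j$ is increasing and is $O(j^{1/\rho-1})$.

**Theorem 1.** *Let $G=G(e_1+p_1,\dots,e_n+p_n)$ be square integrable. In setting C, assume that $G$ is symmetric in its $n$ arguments. Let $A_j$ be the orthogonal projection that antisymmetrizes $e_1,\dots,e_j$, with $A_0=I$. Then, in all three settings,*

$$\|A_jG\|^2\le\Big(\rho+\frac{1-\rho}{j}\Big)\|A_{j-1}G\|^2\qquad(1\le j\le n).$$

*In particular, $\|A_nG\|^2\le B_n\|G\|^2$.*

The proof is in Appendix A. Setting C needs an additional idea: we split each Gaussian embedding into two independent halves and use the symmetric group acting on all the halves.

#### 2.2.2 The height of Young diagrams

Write $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 2.** *Every NNGP kernel and every NTK in settings A, B and C satisfies the following.*

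1. *For every $\mathcal D$, we have $w(\operatorname{sgn})\le\gamma B_L$.*
2. *If the sequences in the support of $\mathcal D$ have no repeated tokens, then for $\rho L\le r\le L$,*
$$w\{\ell\ge r\}\le\gamma M_L\,e^{-L\,D(r/L\,\|\,\rho)}.$$
3. *Let $\bar\rho=\max(\rho,1/2)$. For every $\mathcal D$ and $\bar\rho L\le r\le L$,*
$$w\{\ell\ge r\}\le\gamma M_L\,e^{-L\,D(r/L\,\|\,\bar\rho)}.$$

The proof is in Appendix B. Part 1 gives the conjectured suppression. The theorem also extends the scaling law of Lavie et al. from two-row diagrams to all diagrams.

**Corollary 1.** *Fix $\rho$ and an integer $m$. For a permutation-symmetric kernel of unit trace and any vocabulary, every eigenvalue whose diagram has at least $m$ boxes outside its first row is $O(L^{-m})$.*

*Proof.* If the first column also omits at least $m$ boxes, then $\dim\lambda=\Omega(L^m)$ (Rasala, 1977), and the degeneracy bound applies. Otherwise $\ell(\lambda)>L-m$, and part 3 makes $w(\lambda)$ exponentially small. ∎

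### 2.3 Example: Determinants and Matchings

We now work with permutation data and give one network for each setting.

- **Setting A.** Take $d=L$ and $F=\det(z_1,\dots,z_L)$.
- **Setting B.** Take $d=2L$ and draw each embedding uniformly from the standard basis. When all $2L$ embeddings differ, the sums $z_a$ spell out a perfect matching of the coordinates. Let $F$ be a centered Gaussian process on matchings with covariance $(-1/2)^{L-c}$, where $c$ counts the loops in the union of two matchings. Put $F=0$ otherwise. This network is unmasked.
- **Setting C.** Take $d=2L$. Let $F$ be the determinant of the first $L$ coordinates times the determinant of the last $L$. This product is symmetric in $z_1,\dots,z_L$.

**Theorem 3.** *The NNGP kernels of these networks are permutation symmetric. For each integer $r$ with $\rho L\le r\le L$, they satisfy*

$$w\{\ell\ge r\}\ \ge\ \Pr\big[\mathrm{Bin}(L,\rho)\ge r\big]\ \ge\ \frac{e^{-L\,D(r/L\,\|\,\rho)}}{L+1}.$$

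*Their sign weights compare with Theorem 2 as follows.*

| Setting | $w(\operatorname{sgn})$ in the example | Upper bound $B_L$ |
|---|---|---|
| A | $\theta^{L-1}$ | $\binom{L+1/\theta-1}{L}\theta^L$ |
| B | $(L+1)\,2^{-L}$ | $(L+1)\,2^{-L}$ |
| C | $4L\cdot4^{-L}$ | $\binom{L+3}{3}4^{-L}$ |

The second example is part of a complete classification. Functions on the perfect matchings of $2L$ points decompose under $S_{2L}$, without multiplicity, into the irreps $2\nu$ with $\nu\vdash L$. The *zonal spherical function* $\omega^\nu$ is the kernel of the projection onto $2\nu$, scaled to have unit diagonal (Macdonald, 1995, §VII.2). We view an ordering $X$ as a matching between tokens and positions.

**Proposition 1.** *On permutation data, the unit-trace NNGP kernels of unmasked networks in setting B are exactly the convex combinations of the $\omega^\nu$, $\nu\vdash L$.*

Both results are proved in Appendix C.

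It matters that the embeddings are added. If Gaussian embeddings in $\mathbb R^L$ are concatenated instead, the unmasked network $\det(e_{x_1},\dots,e_{x_L})\det(p_1,\dots,p_L)$ has $w(\operatorname{sgn})=1$. Some hypothesis on the embedding layer is therefore necessary for the conjecture.

## 3. Learnability Results

Given inputs $X_1,\dots,X_N$, labels $y\in[-1,1]^N$ and a ridge $\sigma^2\ge0$, kernel regression returns

$$\hat f(X)=\sum_\mu k(X,X_\mu)\big[(\mathbf K+\sigma^2I)^{-1}y\big]_\mu .$$

Here $\mathbf K$ is the Gram matrix, and a pseudoinverse is used if needed. For the NNGP kernel, $\hat f$ is the posterior mean.

For a positive ridge, Theorem 2 applies directly. Let $\operatorname{Tr}\hat K=1$, and let $P$ project onto diagrams with at least $r$ rows. The squared reproducing-kernel norm of $\hat f$ is $y^\top\mathbf K(\mathbf K+\sigma^2I)^{-2}y\le N/(4\sigma^2)$. By Cauchy–Schwarz,

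$$\|P\hat f\|_{L^2(\mathcal D)}^2\le\frac{N}{4\sigma^2}\,w\{\ell\ge r\}$$

for every training set. At a fixed ridge, targets above the height threshold thus need exponentially many samples.

A small eigenvalue alone does not obstruct learning at zero ridge. The kernel $1+\delta\operatorname{sgn}(X)\operatorname{sgn}(Y)$ recovers parity from one even and one odd example, however small $\delta>0$ is. The stepwise form of Theorem 1 excludes such kernels. Any weight on the sign irrep forces exponentially more weight onto irreps of exponentially large dimension, and these act as a ridge.

**Theorem 4.** *There are $c,L_0>0$, depending only on $\rho$, such that the following holds for $L\ge L_0$. Take any NNGP kernel or NTK in setting A, B or C. Draw $N\le e^{cL}$ independent uniform permutations, labelled by their parity. With probability at least $1-e^{-cL}$, simultaneously for all $\sigma^2\ge0$,*

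$$\big|\mathbb E_X[\hat f(X)\operatorname{sgn}(X)]\big|\le e^{-cL}.$$

*The mean square test error is then at least $1-2e^{-cL}$.*

The proof is in Appendix D.

## 4. Discussion

Two separate mechanisms bias a transformer kernel toward symmetric functions. Degeneracy suppresses irreps of large dimension. The addition of token and position embeddings suppresses tall diagrams, including the low-dimensional ones that degeneracy misses. No choice of later layers can undo the second mechanism at initialization.

The results have some limits. They are sharp over all networks in each setting, but the extremal networks are specially designed, and a standard softmax transformer may lie far below the bounds. Theorem 4 concerns square loss in the kernel regime. It does not address feature learning, or the thresholding of an exponentially small output.

One exponent remains open. For unmasked networks with Gaussian embeddings and $\theta\ne1/2$, the roles of $e$ and $p$ can be exchanged, so the sign weight is at most $\min(\theta,1-\theta)^L$ up to a polynomial factor. The product of two determinants gives $L(\theta(1-\theta))^{L-1}$. We expect the latter rate to be optimal, and have proved this only for $\theta=1/2$.

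### 4.1 Related Works

*Transformer kernels.* Hron et al. (2020) and Boix-Adserà et al. (2023) derived kernels for attention networks. The decomposition into irreps, the degeneracy bound and the sign conjecture are due to Lavie et al. (2024). Lavie and Ringel (2024) added vocabulary symmetry and proved learnability bounds for arbitrary training sets; our fixed-ridge estimate is of that type. These symmetries leave permutation parity unconstrained, since permuting positions or tokens changes it only by a sign. For the same reason, orbit-based lower bounds (Abbe and Boix-Adserà, 2022) give nothing when applied to these groups.

*Parity and antisymmetry.* Simon et al. (2023) proved that Boolean parity is hard for fully connected kernels, using the ordering of their eigenvalues. Abrahamsen and Lin (2022) estimated the antisymmetric part of random two-layer networks on Gaussian inputs. They obtain stronger suppression for that particular model, whereas our bounds range over all networks on the embedding layer.

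*Tools.* The recursion for the antisymmetrizer is the Jucys–Murphy factorization. Conditional correlations given a conserved sum are familiar from the Kac walk (Carlen et al., 2003). Lemma A.2 is a probabilistic form of a quantum-optics identity between vacuum probabilities and overlaps of attenuated states (see Lupu-Gladstein et al., 2024). Sums of transpositions between blocks are analyzed by contents in Cesi (2010). Our extremal kernels are characters of Thoma (1964), which we evaluate in the graded tensor model of Berele and Regev (1987). The description of invariant kernels on matchings is classical and was recently used in machine learning by Eremeev et al. (2026). Proposition 1 identifies these kernels with transformer priors.

## Appendix A. Antisymmetrizing Functions of Sums

**Lemma A.1.** *In settings A and B, let $e,e'$ be two token embeddings and $p$ a position embedding. For square-integrable $h$,*

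$$\mathbb E\big[h(e,e'+p)\,h(e',e+p)\big]\ge-\rho\,\mathbb E\big[h(e,e'+p)^2\big].$$

*Proof.* Condition on $S=e+e'+p$ and put $g(x)=h(x,S-x)$. The two factors on the left are $g(e)$ and $g(e')$.

In setting B, the triple $(e,e',p)$ is conditionally exchangeable, so

$$0\le\mathbb E\big(g(e)+g(e')+g(p)\big)^2=3\,\mathbb E\,g(e)^2+6\,\mathbb E\,g(e)g(e').$$

In setting A, the pair $(e,e')$ is conditionally Gaussian with equal means. Each coordinate has variance $\theta/(1+\theta)$, and corresponding coordinates have covariance $-\theta^2/(1+\theta)$. Their correlation is therefore $-\theta$. If $g_m$ is the degree-$m$ Hermite component of $g$, Mehler's formula gives

$$\mathbb E\,g(e)g(e')=\sum_{m\ge0}(-\theta)^m\|g_m\|^2\ge-\theta\|g\|^2 .$$

In both cases, average over $S$. ∎

The next three lemmas concern setting C. Let $\psi(e_1,\dots,e_j;p_1,\dots,p_j)$ be a unit vector that is alternating in the $e$'s and, separately, in the $p$'s. Let $Q_j$ be conditional expectation given $e_j+p_j$ and all embeddings with other indices.

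Write $e_a=e_a'+e_a''$ and $p_a=p_a'+p_a''$, where the $4j$ halves are i.i.d. $N(0,I/4)$. The group $S_{4j}$ acts unitarily on functions of the halves. Let $T$ be the sum of the $4j^2$ transpositions that exchange an $e$-half with a $p$-half.

**Lemma A.2.** $\langle\psi,T\psi\rangle=4j^2\|Q_j\psi\|^2$.

*Proof.* Let $\tau$ exchange $e_j'$ and $p_j'$. It preserves $e_j+p_j$ and replaces the difference $e_j'+e_j''-p_j'-p_j''$ by $-e_j'+e_j''+p_j'-p_j''$. The coefficient vectors $(1,1,1,1)$, $(1,1,-1,-1)$ and $(-1,1,1,-1)$ are orthogonal and of equal length. The sum and the two differences are thus i.i.d.

It follows that $\psi$ and $\tau\psi$ are conditionally i.i.d. given the sum and the other embeddings. Hence $\langle\psi,\tau\psi\rangle=\|Q_j\psi\|^2$. Every other transposition in $T$ is conjugate to $\tau$ by a permutation that sends $\psi$ to $\pm\psi$, so it contributes the same amount. ∎

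Let $\mathcal H_j$ be the set of partitions of $2j$ with Frobenius coordinates

$$(a_1,\dots,a_q\mid a_1-1,\dots,a_q-1),\qquad a_1>\dots>a_q\ge1,\quad \sum_ia_i=j.$$

That is, the $i$-th diagonal box has $a_i$ boxes to its right and $a_i-1$ below it.

**Lemma A.3.** *Every $\mu\in\mathcal H_j$ satisfies $\sum_i\mu_i^2\le j^2+3j$.*

*Proof.* A box in column $b$ contributes $2b-1$ to $\sum_i\mu_i^2$. The $i$-th diagonal hook therefore contributes

$$(i+a_i)^2-(i-1)^2+(a_i-1)(2i-1)=a_i^2+4(i-1)a_i+3a_i .$$

Since $a_1,\dots,a_{i-1}\ge2$, we have $4(i-1)a_i\le2a_i(a_1+\dots+a_{i-1})$. Summing over $i$ gives at most $j^2+3j$. ∎

**Lemma A.4.** $\|Q_j\psi\|^2\le\frac14+\frac3{4j}$.

*Proof.* We use three standard facts (Macdonald, 1995, §§I.7–I.9).

1. Let $\delta$ be the character of $S_2\wr S_j$ that is trivial on exchanges within pairs and equals the sign on permutations of the pairs. The representation of $S_{2j}$ induced from $\delta$ is $\bigoplus_{\mu\in\mathcal H_j}\mu$. This is the decomposition of $\Lambda^j(\mathrm{Sym}^2)$.
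2. The sum of all transpositions acts on the irrep $\xi$ by the content sum $c(\xi)=\sum_i\big[\binom{\xi_i}2-(i-1)\xi_i\big]$. This quantity increases in the dominance order.
3. If $\mu\otimes\nu$ occurs in the restriction of $\xi$ to $S_{|\mu|}\times S_{|\nu|}$, then $\xi$ is dominated by the row-wise sum $\mu+\nu$.

The function $\psi$ transforms by $\delta$ on the $e$-halves and also on the $p$-halves. By fact 1 and Frobenius reciprocity, its components under $S_{2j}\times S_{2j}$ have types $\mu\otimes\nu$ with $\mu,\nu\in\mathcal H_j$.

The operator $T$ is the sum of all transpositions in $S_{4j}$ minus the corresponding sums in the two copies of $S_{2j}$. These three sums commute. By facts 2 and 3, the eigenvalues of $T$ on type $\mu\otimes\nu$ are at most

$$c(\mu+\nu)-c(\mu)-c(\nu)=\sum_i\mu_i\nu_i .$$

Cauchy–Schwarz and Lemma A.3 bound this by $j^2+3j$. Now apply Lemma A.2. ∎

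**Proof of Theorem 1.** Put $u=A_{j-1}G$. Then $A_jG=A_ju$, and $u$ depends on $(e_j,p_j)$ only through $e_j+p_j$.

*Settings A and B.* Let $s_{ij}$ exchange $e_i$ and $e_j$. The coset decomposition of $S_j$ gives $A_j=\frac1j\big(I-\sum_{i<j}s_{ij}\big)A_{j-1}$. Therefore

$$\|A_jG\|^2=\langle u,A_ju\rangle=\frac1j\Big(\|u\|^2-\sum_{i<j}\langle u,s_{ij}u\rangle\Big).$$

Condition on everything except $e_i,e_j,p_j$. Lemma A.1 gives $\langle u,s_{ij}u\rangle\ge-\rho\|u\|^2$. The right side is thus at most $\frac{1+\rho(j-1)}{j}\|u\|^2$, as claimed.

*Setting C.* Let $A_j'$ antisymmetrize $p_1,\dots,p_j$, and put $\Pi_j=A_jA_j'$. Since $G$ is symmetric, permuting the $e$'s has the same effect on $G$ as permuting the $p$'s by the inverse permutation. Hence $A_jG=A_j'G=\Pi_jG$ for every $j$.

Using $Q_ju=u$, we obtain $A_jG=\Pi_jQ_ju$. By Lemma A.4, applied with the embeddings of index above $j$ held fixed,

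$$\|\Pi_jQ_j\|^2=\|Q_j\Pi_j\|^2\le\frac14+\frac3{4j}.\qquad∎$$

## Appendix B. From Antisymmetrization to Young Diagrams

Write $k(X,Y)=\langle\Phi(X),\Phi(Y)\rangle$. Suppose each token in a set $J$, with $|J|=j$, occurs exactly once in $X$. Define

$$\mathrm{Alt}_J\Phi(X)=\frac1{j!}\sum_{\pi\in\mathrm{Sym}(J)}\operatorname{sgn}(\pi)\,\Phi(\pi\circ X),$$

where $\pi$ relabels the tokens in $J$.

**Lemma B.1.** $\|\mathrm{Alt}_J\Phi(X)\|^2\le\gamma B_j\,k(X,X)$.

*Proof.* The inequality is linear in $k$, so it passes to limits. The case $j=0$ is trivial. Otherwise, let $I$ be the set of positions occupied by $J$.

For an NNGP kernel, take $\Phi=f$. Condition on $W$, on the $e_v$ with $v\notin J$, and on the $p_a$ with $a\notin I$. This fixes every $z_a$ with $a\notin I$, and Theorem 1 gives the factor $B_j$.

For an NTK, take $\Phi=\nabla f$ and treat each block of the gradient separately. The blocks for $W$, for $p_a$ with $a\notin I$, and for $e_v$ with $v\notin J$ are fixed functions of $z$ and $W$. In setting C they are symmetric in $(z_a)_{a\in I}$. The same argument gives the factor $B_j$ for them.

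For the other blocks, consider the $(j-1)!$ arrangements that place a given $v\in J$ at a given $a\in I$. On this class, the $p_a$-block and the $e_v$-block both equal $\partial_aF$. In setting C, this function is symmetric in the other $j-1$ arguments indexed by $I$. By Theorem 1, its signed average over the class has squared norm at most $B_{j-1}\,\mathbb E|\partial_aF|^2$. This second moment does not depend on the arrangement.

- For the $p_a$-block, average over the $j$ choices of $v$. Convexity gives the bound $B_{j-1}\,\mathbb E|\partial_aF|^2$.
- For the $e_v$-block, average over the $j$ choices of $a$ and then sum over $v\in J$. The resulting bound is $B_{j-1}\sum_{a\in I}\mathbb E|\partial_aF|^2$, which equals $B_{j-1}\sum_{v\in J}\mathbb E|\nabla_{e_v}f(X)|^2$.

Finally, $B_j\le B_{j-1}\le B_j/\rho$. ∎

**Lemma B.2.** *In the irrep $\kappa$ of $S_u$, the average of the antisymmetrizers over all $j$-element subsets is a scalar $q_j(\kappa)\in[0,1]$. It satisfies $q_j(\kappa)\ge\binom{\ell(\kappa)}j\big/\binom uj$, and it vanishes if $\ell(\kappa)<j$.*

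*Proof.* The operator is central and is an average of orthogonal projections. The irrep contains a nonzero vector, a polytabloid, that is alternating in the $\ell(\kappa)$ entries of its first column. This vector is fixed by at least $\binom{\ell(\kappa)}j$ of the projections, which gives the lower bound. If $\ell(\kappa)<j$, the branching rule shows that the sign irrep of $S_j$ does not occur in $\kappa$. ∎

**Proof of Theorem 2.** Let $\chi_\lambda$ be the character of $\lambda$. Then

$$\operatorname{Tr}(P_\lambda\hat K)=\frac{\dim\lambda}{L!}\sum_{\pi\in S_L}\chi_\lambda(\pi)\,\mathbb E_X\,k(X\circ\pi,X).\tag{B.1}$$

This expression and $\operatorname{Tr}\hat K$ are linear in $\mathcal D$. We may therefore assume that $\mathcal D$ is uniform on the arrangements of one multiset, and normalize $\operatorname{Tr}\hat K=1$. Suppose the multiset has $u$ tokens occurring once and $t$ distinct tokens occurring more than once. Then $u+2t\le L$.

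The group $S_u$ relabels the single tokens and commutes with permutations of positions. Let $P'_\kappa$ be its isotypic projections. By Lemma B.1,

$$\operatorname{Tr}(\mathrm{Alt}_J\hat K)=\mathbb E_X\|\mathrm{Alt}_J\Phi(X)\|^2\le\gamma B_j .$$

If $t=0$, the case $j=L$ is part 1. If $t>0$, every alternating function vanishes, and part 1 is trivial.

For the other parts, Lemma B.2 gives

$$\sum_\kappa\binom{\ell(\kappa)}j\operatorname{Tr}(P'_\kappa\hat K)\le\gamma\binom ujB_j\le\gamma M_L\binom uj\rho^j .$$

Multiply by $(s-1)^j$, where $s\ge1$, and sum over $j$:

$$\sum_\kappa s^{\ell(\kappa)}\operatorname{Tr}(P'_\kappa\hat K)\le\gamma M_L(1-\rho+\rho s)^u .$$

Once the repeated tokens are placed, the functions of the remaining arrangement form the regular representation of $S_u$. Its isotypic components for relabelling and for permuting positions coincide. Hence, as a representation of $S_L$, the range of $P'_\kappa$ is induced from copies of the product of $\kappa$ with $t$ trivial representations. By Pieri's rule, it contains only diagrams with at most $\ell(\kappa)+t$ rows.

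Since the two families of projections commute,

$$\sum_\lambda s^{\ell(\lambda)}P_\lambda\preceq s^t\sum_\kappa s^{\ell(\kappa)}P'_\kappa .$$

Taking the trace against $\hat K\succeq0$ gives

$$\sum_\lambda s^{\ell(\lambda)}w(\lambda)\le\gamma M_L\,s^t(1-\rho+\rho s)^u .$$

For $t=0$, Markov's inequality and minimization over $s\ge1$ give part 2. In general, $1-\bar\rho+\bar\rho s$ is at least both $\sqrt s$ and $1-\rho+\rho s$. The right side is therefore at most $\gamma M_L(1-\bar\rho+\bar\rho s)^L$, and part 3 follows in the same way. ∎

## Appendix C. The Extremal Kernels

**Proof of Proposition 1.** The $2L$ embeddings are i.i.d. Given any perfect matching of them, add each matched pair and pass the sums to $F$. Their order is irrelevant because $F$ is symmetric. This extends $f$ to all perfect matchings, with a positive semidefinite, $S_{2L}$-invariant kernel. The decomposition into irreps has no multiplicities, so by Schur's lemma this kernel is a nonnegative combination of the $\omega^\nu$. At unit trace the coefficients sum to one. The resulting convex hull is closed, so it also contains the limit kernels.

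Conversely, use the basis-vector embeddings of Section 2.3, and let $F$ be a centered Gaussian process on matchings with covariance $\sum_\nu c_\nu\omega^\nu$. The event that all embeddings differ has positive probability and does not depend on $X$. The NNGP kernel is that probability times $\sum_\nu c_\nu\omega^\nu$, and we rescale $F$. ∎

**Proof of Theorem 3.** We first show that each normalized kernel has the form

$$k(X,Y)=\prod_{C}\Big(\sum_i\alpha_i^{|C|}+(-1)^{|C|-1}\sum_i\beta_i^{|C|}\Big),\tag{C.1}$$

where $C$ ranges over the cycles of $X^{-1}Y$. Such a kernel is permutation symmetric.

*Setting A.* Different coordinates are independent. In each coordinate, the cross-covariance of $z(X)$ and $z(Y)$ is $\Sigma=(1-\theta)I+\theta U$, where $U$ is the permutation matrix of $X^{-1}Y$. Expanding both determinants gives $\mathbb E[f(X)f(Y)]=L!\det\Sigma$. An $n$-cycle contributes $(1-\theta)^n+(-1)^{n-1}\theta^n$ to $\det\Sigma$. Thus $\alpha=(1-\theta)$ and $\beta=(\theta)$.

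*Setting B.* The covariance $(-1/2)^{L-c}$ is $\omega^{(1^L)}$ (Macdonald, 1995, §VII.2), so it is positive semidefinite. Loops correspond to cycles of $X^{-1}Y$, and an $n$-cycle contributes $(-1/2)^{n-1}$. Thus $\alpha$ is empty and $\beta=(\frac12,\frac12)$.

*Setting C.* The two determinants are independent processes, so the kernel is the square of the kernel of setting A at $\theta=1/2$. Thus $\alpha=\beta=(\frac14,\frac14)$.

In all three cases $\sum\alpha_i+\sum\beta_i=1$ and $\beta_1=\rho$.

Now take an alphabet with an even letter of probability $\alpha_i$ for each $\alpha_i$, and an odd letter of probability $\beta_i$ for each $\beta_i$. Let $S_L$ act on the span of the words of length $L$ by permuting letters, with a minus sign whenever two odd letters cross. Let $\Delta$ multiply each word by its probability. Only words constant on the cycles of $\pi$ contribute to $\operatorname{Tr}(\pi\Delta)$, so this trace equals (C.1). By (B.1), $w(\lambda)=\operatorname{Tr}(P_\lambda\Delta)$.

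A word with at least $r$ copies of the first odd letter is alternating in $r$ positions. By the branching rule, $P_\lambda$ annihilates it whenever $\ell(\lambda)<r$. These words have total probability $\Pr[\mathrm{Bin}(L,\rho)\ge r]$, which proves the first inequality. The second is the standard lower bound on a binomial probability.

Finally, the exponential formula for cycles shows that $w(\operatorname{sgn})$ is the coefficient of $x^L$ in

$$\prod_i(1+\alpha_ix)\Big/\prod_i(1-\beta_ix).$$

The three choices of $(\alpha,\beta)$ give $\theta^{L-1}$, $(L+1)2^{-L}$ and $4L\cdot4^{-L}$. ∎

## Appendix D. Parity Without a Ridge

Setting C is contained in setting A, so it suffices to treat A and B. On permutation data, $k$ is invariant under relabelling the tokens of both inputs. Hence $k(X,X)$ is constant, and after rescaling the kernel and the ridge we may take it to be $1$.

Relabelling has the same isotypic components as permuting positions. Thus $k=\sum_\lambda k_\lambda$, where each $k_\lambda$ is positive semidefinite, has constant diagonal $w(\lambda)$, and has eigenvalues at most $w(\lambda)/\dim\lambda$.

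Put $\eta=(1+\rho)/2$ and $j=\lfloor L/2\rfloor$. For any set $J$ of $i$ tokens, define

$$m_i=\operatorname{Tr}(\mathrm{Alt}_J\hat K)=\sum_\lambda q_i(\lambda)\,w(\lambda).$$

By relabelling invariance, this depends only on $i$.

**Lemma D.1.** *For $L\ge2$ and $j<r\le L$, we have $m_r\le2\eta^{\,r-j-1}m_j$.*

*Proof.* The inequality is linear in $k$, so we may treat the blocks of a finite network separately. Suppose first that the features are fixed functions of $z$ and $W$. By Theorem 1, adding a token to a nonempty $J$ multiplies the trace by at most $\eta$. This covers the NNGP kernel and the gradients in $W$ and $p$.

Let $\hat K_v$ be the contribution of the gradient in $e_v$. By relabelling symmetry, $n_i=\operatorname{Tr}(\mathrm{Alt}_J\hat K_v)$ has the same value for all $v\notin J$ with $|J|=i$. Permuting such a $J$ does not move $v$, so Theorem 1 gives $n_i\le\eta\,n_{i-1}$ for $2\le i\le L-1$.

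Any $r$-set $J$ contains an $(r-1)$-set $J'$ that avoids $v$, and $\mathrm{Alt}_J\preceq\mathrm{Alt}_{J'}$. The token gradients therefore contribute at most $Ln_{r-1}\le L\eta^{r-j-1}n_j$ to $m_r$. They contribute at least $(L-j)n_j\ge Ln_j/2$ to $m_j$. ∎

**Lemma D.2.** *If $\lambda$ has at least $2s$ rows and at least $s$ boxes outside its first column, then $\dim\lambda\ge2^s$.*

*Proof.* The dimension counts standard tableaux. Choose a subdiagram consisting of the top $2s$ boxes of the first column and $s$ boxes outside that column. The latter lie in the top $s$ rows. Fill the top $s$ boxes of the first column first. Then interleave the next $s$ boxes of that column with the $s$ outside boxes, taken in a fixed admissible order. This gives $\binom{2s}s\ge2^s$ tableaux, each of which extends to $\lambda$. ∎

**Proof of Theorem 4.** Choose $\varepsilon\in(0,1/4)$ whose binary entropy, in nats, satisfies $H(\varepsilon)<\frac14\log(1/\eta)$. Put $s=\lfloor\varepsilon L\rfloor$ and $r=L-s$. By Lemmas B.2 and D.1, for large $L$,

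$$w\{\ell\ge r\}\le\binom Lr m_r\le2e^{H(\varepsilon)L}\eta^{L/4-1}m_j\le\frac{m_j}2 .$$

Let $\Lambda=\{\lambda:j\le\ell(\lambda)<r\}$ and $\tau=w(\Lambda)$. Lemma B.2 gives $m_j\le\tau+w\{\ell\ge r\}$, so $m_j\le2\tau$. Lemma D.1 then yields

$$w(\operatorname{sgn})=m_L\le4\eta^{L/2-1}\tau.\tag{D.1}$$

If $\tau=0$, every predictor is orthogonal to parity and we are done. Assume $\tau>0$.

By Lemma D.2, every $\lambda\in\Lambda$ has dimension at least $2^s$. The kernel $k_\Lambda=\sum_{\lambda\in\Lambda}k_\lambda$ therefore has diagonal $\tau$, trace $\tau$, and eigenvalues at most $2^{-s}\tau$. For independent uniform $X$ and $Y$, it follows that

$$\mathbb E\,k_\Lambda(X,Y)^2\le2^{-s}\tau^2 .$$

Its Gram matrix thus satisfies $\mathbb E\|\mathbf K_\Lambda-\tau I\|_F^2\le N^22^{-s}\tau^2$. By Markov's inequality, with probability at least $1-4N^22^{-s}$,

$$\mathbf K\succeq\mathbf K_\Lambda\succeq\tfrac\tau2I .$$

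Parity is an eigenfunction of $\hat K$ with eigenvalue $w(\operatorname{sgn})$. On this event, (D.1) gives, for every $\sigma^2\ge0$,

$$0\le\mathbb E_X[\hat f(X)\operatorname{sgn}(X)]=w(\operatorname{sgn})\,y^\top(\mathbf K+\sigma^2I)^{-1}y\le\frac{2N\,w(\operatorname{sgn})}\tau\le8N\eta^{L/2-1}.$$

Both this bound and the failure probability are at most $e^{-cL}$ for large $L$, provided

$$0<c<\min\Big\{\frac{\varepsilon\log2}3,\ \frac14\log\frac1\eta\Big\}.$$

The claim about the test error follows from $\mathbb E(\hat f-\operatorname{sgn})^2\ge1-2\,\mathbb E[\hat f\operatorname{sgn}]$. ∎
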